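# Delayed Impact of Approximate Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness criteria are usually enforced with some slack: a tolerance, a ratio, or a penalty. One expects each group to fare no worse under a relaxed criterion than under the worse of exact parity and no constraint. Liu, Dean, Rolf, Simchowitz and Hardt (2018) justified this expectation in their one-step feedback model, assuming two groups and a convex, symmetric penalty on the difference of their rates.

We find the exact condition that replaces these assumptions, for both demographic parity and equal opportunity. Among all closed constraints and all convex penalties on the groups' rates, those that never introduce new active harm are exactly those that permit levelling down. With three or more groups, those that never leave a group worse off than both extremes are exactly the nondecreasing functions of the largest rate minus the smallest.

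The four-fifths rule, bounds on deviation from the population rate, and variance penalties can therefore harm a group when exact parity harms no one. For equalized odds, so can every relaxation with positive tolerance that penalizes excluding one group while selecting everyone else.

## 1 Introduction

Institutions are rarely asked to equalize anything exactly. An employer may be asked to select each group at four fifths of the highest group's rate. A lender may keep each group's approval rate close to the overall rate. A learning algorithm may add a disparity term to its loss. The choice among these forms is often treated as a matter of convenience.

Liu et al. (2018) showed that exact parity can harm the group it is meant to protect. A bank that must lend at equal rates may lend to applicants who will probably default, lowering their group's mean credit score. An unconstrained bank, under a mild assumption, never does so. Their Section 4.1 and Proposition B.2 add that soft constraints interpolate between these two policies. A regulator who has checked that both extremes are harmless could then adopt anything in between.

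That conclusion depends on the form of the slack. In Section 7, using the group sizes, bank utilities and score changes of Liu et al., we give a population whose minority gains 10.5 points under either profit maximization or exact demographic parity. Under the four-fifths rule it loses 39 points.

Which relaxations exclude such behavior? We answer this question for any number of groups.

### 1.1 Contributions

We allow any closed constraint and any convex penalty on the vector of group rates, provided that exact parity goes unpenalized. Constraints need not be convex, and no symmetry or invariance is assumed. The rates may be selection rates or true positive rates.

1. A relaxation never introduces active harm if and only if it permits *levelling down* (Theorem 3.1). It never lends to a group less than both extremes if and only if it permits *levelling up* (Theorem 3.2).
2. With at least three groups, a relaxation interpolates if and only if it is a nondecreasing function of the gap between the largest and smallest rate (Theorem 3.3).
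   - Thus the restriction to two groups can be dropped, and so can convexity. With two groups, symmetry can be dropped too.
   - Dependence on an additive difference is necessary, and it has only one valid extension to more groups.
3. This uniqueness is stable. A convex constraint whose rates interpolate up to an error $\omega$ is within $4\omega$ of a gap constraint, whatever the number of groups (Theorem 4.2).
4. Equalized odds has no safe relaxation with positive tolerance, except those that allow a whole group to be excluded (Theorem 4.3).

### 1.2 Related work

The closest results are sufficient conditions for two groups. After Liu et al. (2018), Rolf et al. (2020, Appendix C) analyzed optimal rates under an additive tolerance. Montaseri and Gohari (2024) studied convex penalties on the absolute difference, including their effects over many rounds. Valdrighi et al. (2026) showed that thresholds move monotonically with the weight on a difference penalty. Ben-Porat et al. (2021) proved that the exact-parity level lies between the two groups' unconstrained levels. We know of no earlier necessary condition on the form of a relaxation.

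Hu and Chen (2020) found that group welfare need not be monotone in the tolerance of a fair support vector machine. Our institution optimizes exactly over all policies, so the failures we find come from the relaxation alone. Yeh et al. (2024) compare difference and ratio metrics. In personalized pricing, Xu et al. (2022) compare difference and ratio caps, and obtain clipped solutions like those behind our Proposition 4.1.

We borrow the term levelling down from Mittelstadt et al. (2023), and use it somewhat more broadly. We treat the four-fifths rule as the constraint used in machine learning (Feldman et al., 2015). Watkins et al. (2022) explain how this differs from the legal doctrine.

### 1.3 Discussion

Levelling down is usually regarded as a defect of parity constraints. Our results show that ruling it out has a cost. If a relaxation ever penalizes such a reduction, then in some population the bank makes bad loans in order to comply, although it would make none under exact parity.

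Safety here is a relative, worst-case guarantee. A safe relaxation may still cause harm when exact parity does, and an unsafe one may perform well on a given population. The guarantee matters most when the form of a rule must be fixed before the populations are known.

## 2 Problem Setting

Fix $k\ge2$ groups with population proportions $g_j>0$. An *instance* consists of a finite ordered set of scores $\mathcal X$, a score distribution $\pi_j$ for each group, and three strictly increasing functions:

- the success probability $\rho:\mathcal X\to(0,1)$;
- the institution's utility from a selection, $u:\mathcal X\to\mathbb R\setminus\{0\}$;
- the expected score change of a selected individual, $\Delta:\mathcal X\to\mathbb R$.

As in Liu et al., we assume that $u(x)>0$ implies $\Delta(x)>0$. For equal opportunity we also assume that $u/\rho$ is strictly increasing.

A policy selects members of group $j$ with score $x$ with probability $\tau_j(x)$. Its utility and its outcome for group $j$ are
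$$\mathcal U(\tau)=\sum_j g_j\sum_x\pi_j(x)\tau_j(x)u(x),\qquad \Delta\mu_j(\tau)=\sum_x\pi_j(x)\tau_j(x)\Delta(x).$$
The policy causes *active harm* to group $j$ if $\Delta\mu_j<0$.

**Example 2.1 (Lending).** A *lending instance* has $u=R(\rho-c)$ and $\Delta=R'(\rho-d)$, where $R,R'>0$ and $0<d<c<1$. The bank breaks even at repayment probability $c$, and the borrower at $d$.

### 2.1 Profit and Outcome Curves

Fix one of the two criteria. The *rate* of group $j$ is
$$y_j=\sum_x w_j(x)\pi_j(x)\tau_j(x)\in[0,1],$$
where $w_j=1$ for demographic parity and $w_j=\rho/\langle\rho,\pi_j\rangle$ for equal opportunity.

Since $u/w_j$ is strictly increasing, the most profitable way to attain a given rate is to select from the highest score downward. This threshold policy is unique on the support of $\pi_j$. Let $V_j(t)$ be its contribution to $\mathcal U$ at rate $t$, and let $D_j(t)$ be its outcome.

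Each score $x$ contributes a linear piece of length $w_j(x)\pi_j(x)$ to both curves. On that piece $V_j$ has slope $g_ju(x)/w_j(x)$, and $D_j$ has slope $\Delta(x)/w_j(x)$. Two facts follow.

- The *profit curve* $V_j$ is concave and piecewise linear, vanishes at $0$, and has no piece of slope zero. We call any such curve *admissible*.
- The *outcome curve* $D_j$ vanishes at $0$ and is quasi-concave. Its minimum over any interval is attained at an endpoint.

### 2.2 Decision Rules and Relaxations

The rule $\mathtt{MaxUtil}$ gives group $j$ the rate $b_j$ that uniquely maximizes $V_j$. It selects only applicants with $u>0$, so $D_j(b_j)\ge0$. The rule $\mathtt{Parity}$ gives all groups a common rate $s$ maximizing $\sum_jV_j(s)$. These maximizers form an interval $[s^-,s^+]$.

**Definition 2.1 (Relaxations).** A *relaxation* is a lower semicontinuous function $\Phi:[0,1]^k\to[0,\infty]$ with $\Phi(t\mathbf 1)=0$ for all $t\in[0,1]$. Under $\Phi$, the institution chooses rates that maximize
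$$\sum_jV_j(y_j)-\Phi(y).\tag{1}$$
If $\Phi$ takes only the values $0$ and $\infty$, it is a *constraint*, and we identify it with the closed set $K=\{\Phi=0\}$. A relaxation is *standard* if it is a constraint or is convex.

A relaxation may depend on the proportions $g_j$, and any regularization weight is absorbed into it. The maximizers of (1), which we call *optima*, form a nonempty compact set. We write $\Delta\mu_j^\Phi$, $\Delta\mu_j^{\mathtt{Parity}}$ and $\Delta\mu_j^{\mathtt{MaxUtil}}$ for the lowest outcome of group $j$ among the optimal policies of each rule. None of our counterexamples depends on how ties are broken.

**Definition 2.2 (Guarantees).** A relaxation is *safe* if it actively harms no group in every instance where $\mathtt{Parity}$ actively harms no group. It *interpolates* if, in every instance and for every $j$,
$$\Delta\mu_j^\Phi\ \ge\ \min\{\Delta\mu_j^{\mathtt{MaxUtil}},\ \Delta\mu_j^{\mathtt{Parity}}\}.\tag{2}$$

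Interpolation implies safety, because $\Delta\mu_j^{\mathtt{MaxUtil}}\ge0$.

**Definition 2.3 (Levelling).** A relaxation *permits levelling down* if neither of the following steps ever increases it:

- **(D1)** decreasing one coordinate of $y$ to a value no smaller than $\min y$;
- **(D2)** subtracting the same amount $t\in[0,\min y]$ from every coordinate.

It *permits levelling up* if the same holds for the mirror steps: increasing one coordinate to at most $\max y$, and adding $t\in[0,1-\max y]$ to every coordinate.

## 3 Results

All results in this section hold for either criterion. The theorems are proved in Section 6.

### 3.1 Which Relaxations Can Be Trusted

**Theorem 3.1 (Safety is equivalent to permitting levelling down).** For a standard relaxation $\Phi$, the following are equivalent.

- (a) $\Phi$ is safe.
- (b) In every instance, every optimum satisfies $y_j\le\max\{b_j,s^+\}$ for all $j$.
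- (c) $\Phi$ permits levelling down.

If (c) fails, there is an instance in which $\mathtt{Parity}$ selects no unprofitable applicant, yet some group is actively harmed by every optimum. If $\Phi$ is convex, this can be a lending instance with any prescribed $c$.

A relaxation can also hurt a group by lending too little. This has a mirror characterization.

**Theorem 3.2 (Under-lending and levelling up).** For a standard relaxation $\Phi$, the following are equivalent.

- (a) Inequality (2) holds in every instance where $\Delta$ is everywhere positive.
- (b) In every instance, every optimum satisfies $y_j\ge\min\{b_j,s^-\}$ for all $j$.
- (c) $\Phi$ permits levelling up.

Many relaxations offer one of these guarantees. Only one family offers both. Write $\operatorname{gap}(y)=\max y-\min y$.

**Theorem 3.3 (Only the gap interpolates).** Let $\Phi$ be a standard relaxation.

- For $k\ge3$, $\Phi$ interpolates if and only if $\Phi(y)=\varphi(\operatorname{gap}(y))$ with $\varphi$ nondecreasing.
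- For $k=2$, $\Phi$ interpolates if and only if $\Phi(y)=\varphi(y_1-y_2)$ with $\varphi$ nonincreasing on $[-1,0]$ and nondecreasing on $[0,1]$.

Relaxations of these forms interpolate even when they are not standard.

In particular, for $k\ge3$ the only interpolating constraints are $\{\operatorname{gap}(y)\le\varepsilon\}$. Even assigning different tolerances to different pairs of groups loses the guarantee, unless the resulting set is itself a gap constraint.

### 3.2 Comparing Common Relaxations

**Corollary 3.4 (Ratio guarantees are unsafe).** Every safe constraint other than exact parity allows one group to have rate zero while another has positive rate. Hence, for $0<\gamma<1$, the only safe constraint implying $\min y\ge\gamma\max y$ is exact parity. The smallest safe constraint containing $\{\min y\ge\gamma\max y\}$ is $\{\operatorname{gap}(y)\le1-\gamma\}$.

*Proof.* For the first two claims, apply (D2) with $t=\min y$ to any feasible nonconstant $y$. For the last, the ratio rule implies $\operatorname{gap}(y)\le1-\gamma$. Conversely, any $y$ with this gap bound arises by (D2) from $y+(1-\max y)\mathbf 1$, which satisfies the ratio rule. ∎

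Let $\bar y=\sum_jg_jy_j$. For $k\ge3$, small $\varepsilon>0$ and any $\lambda>0$, the theorems give the following classification. The first two rows also hold for $k=2$.

| Relaxation | Safe | Never lends less than both extremes |
|---|---|---|
| $\max y-\min y\le\varepsilon$ | yes | yes |
| $\min y\ge\frac45\max y$ | no | yes |
| $\bar y-\min y\le\varepsilon$ | yes | no |
| $\lvert y_j-\bar y\rvert\le\varepsilon$ for all $j$ | no | no |
| penalty $\lambda\sum_jg_j(y_j-\bar y)^2$ | no | no |

The positive entries follow directly from Definition 2.3, and the negative entry in row two is Corollary 3.4. The remaining entries are checked as follows.

- **Row three.** Raise the second coordinate of $(0,\dots,0,\varepsilon/g_k)$.
- **Row four.** Choose $i$ with $g_i<1/2$. Take $y_i=\bar y+\varepsilon$, with the other coordinates in $(\bar y-\varepsilon,\bar y)$ and not all equal. Slightly lowering the largest of those coordinates lowers $\bar y$ and violates the bound for $i$.
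- **Row five.** Lower a coordinate lying strictly between $\min y$ and $\bar y$.

The last two relaxations are invariant under $y\mapsto\mathbf 1-y$, so they fail in both directions.

Row four is the demographic parity constraint of Agarwal et al. (2018). Row three shows that it becomes safe when its upper bounds are deleted.

## 4 Extensions

The results of this section are proved in Appendix A.

### 4.1 Tightening the Tolerance

For gap constraints, interpolation also holds between any two tolerances.

**Proposition 4.1 (Monotone paths).** Let $0\le\varepsilon'<\varepsilon\le1$. For every optimum $y'$ under $\operatorname{gap}\le\varepsilon'$, there is an optimum $y$ under $\operatorname{gap}\le\varepsilon$ with each $y_j$ between $b_j$ and $y_j'$.

### 4.2 Approximate Interpolation

Define the *overshoot* of a constraint as the supremum, over instances, optima $y$ and groups $j$, of the distance from $y_j$ to the interval $[\min\{b_j,s^-\},\max\{b_j,s^+\}]$.

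**Theorem 4.2 (Stability).** Let $k\ge3$, let $K$ be a convex constraint with overshoot $\omega$, and let $\varepsilon=\max_{y\in K}\operatorname{gap}(y)$. Then every $y\in[0,1]^k$ with $\operatorname{gap}(y)\le\varepsilon$ lies within $\ell_\infty$-distance $4\omega$ of $K$.

A tight constraint can still have a large overshoot. Consider $\min y\ge\gamma\max y$. By Lemma 5.1 below, we may take $V_1$ linear with slope $-\sigma$, where $1<\sigma<1/\gamma$, and the other curves linear with positive slopes summing to $1$. Then $b_1=s^+=0$, but the optimum is $(\gamma,1,\dots,1)$. The overshoot is at least $\gamma$, so it tends to $1$ as the rule approaches exact parity.

### 4.3 Equalized Odds

Equalized odds (Hardt et al., 2016) requires all groups to have the same pair of false and true positive rates. A relaxation is now a nonnegative lower semicontinuous function of the $k$ pairs that vanishes when they agree. Safety is defined relative to exact equalized odds.

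Call a relaxation *tolerant* if it is continuous at the point where everyone is selected. This covers every continuous penalty. It also covers every constraint that allows all sufficiently small differences in both error rates.

**Theorem 4.3 (Equalized odds cannot be safely relaxed).** If a tolerant relaxation of equalized odds is safe, then for every $j$ it gives zero penalty to rejecting all of group $j$ while selecting everyone else. It suffices to assume safety on lending instances with three scores.

### 4.4 Nonconvex Penalties

Constraints need no convexity in our theorems. For penalties, the necessity statements can fail without it.

**Proposition 4.4.** Let $\Phi(y)=2-\min y$ for nonconstant $y$, and let $\Phi(y)=0$ otherwise. Then $\Phi$ interpolates, although (D2) can increase it.

## 5 Constructing Populations

The necessity proofs design profit curves first and populations afterward. The following lemma shows that this is always possible.

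**Lemma 5.1 (Realization).** Fix $c\in(0,1)$ and either criterion. Any admissible $V_1,\dots,V_k$ are the profit curves of some score distributions with $u=R(\rho-c)$.

*Proof.* Identify each score with its success probability, and take $R$ large. Consider a piece of $V_j$ with length $\ell$ and slope $\sigma$.

For demographic parity, put mass $\ell$ at $\rho=c+\sigma/(g_jR)$.

For equal opportunity, let $m_j=c+V_j(1)/(g_jR)$. Define $\rho$ by
$$c/\rho=1-\sigma/(g_jm_jR),$$
and put mass $m_j\ell/\rho$ there. These masses sum to $(m_j-V_j(1)/(g_jR))/c=1$, and $\langle\rho,\pi_j\rangle=m_j$. The score therefore contributes a piece of length $\ell$ and slope $g_jm_jR(1-c/\rho)=\sigma$.

In both cases all scores lie in $(0,1)\setminus\{c\}$ for large $R$. Both $u$ and $u/\rho$ are strictly increasing. ∎

**Definition 5.1 (Witnesses).** A *witness* for $\Phi$ consists of admissible curves and a group $j$ such that:

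- **(W1)** the parity rate $s$ is unique, and $s\le b_i$ for all $i$;
- **(W2)** every optimum has $y_j>b_j$.

The witness is *strong* if every optimum also has $V_j(y_j)<0$.

**Lemma 5.2 (Witnesses cause harm).** A witness yields an instance in which $\mathtt{Parity}$ selects no unprofitable applicant and every optimum actively harms group $j$. A strong witness yields a lending instance with these properties, for any prescribed $c$.

*Proof.* Realize the curves by Lemma 5.1. The claim about $\mathtt{Parity}$ follows from (W1).

Set $\Delta=u$ where $u>0$, and $\Delta=\Lambda u$ where $u<0$, with $\Lambda>0$. This defines an instance. At any optimum,
$$g_jD_j(y_j)=V_j(b_j)-\Lambda\bigl(V_j(b_j)-V_j(y_j)\bigr).$$
By (W2) and compactness, the bracket is bounded below by a positive constant. So the outcome is negative for large $\Lambda$.

For a strong witness, take $\Delta=\rho-d$ instead. Then $D_j(y_j)\le V_j(y_j)/(g_jR)+(c-d)$. This is negative at all optima when $d$ is close enough to $c$. ∎

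The next lemma uses steep profit curves to confine the institution to a box.

**Lemma 5.3 (Confinement).** Let $B=\prod_i[l_i,h_i]\subseteq[0,1]^k$ contain a point where $\Phi$ is finite. Let each $W_i$ be concave and piecewise linear on $[0,1]$, with no zero slope inside $(l_i,h_i)$. Define
$$V_i^M(t)=W_i(t)-M(l_i-t)_+-kM(t-h_i)_+,$$
shifted by a constant so that it vanishes at $0$. These curves are admissible for large $M$. As $M\to\infty$, every limit point of their optima maximizes $\sum_iW_i(y_i)-\Phi(y)$ over $B$.

In particular, if all maximizers over $B$ have $y_j>a$, then so do all optima for large $M$.

*Proof.* Admissibility is immediate. Let $y^M$ be an optimum, and let $z\in B$ have finite penalty. Then
$$\sum_iW_i(y_i^M)-\Phi(y^M)-M\operatorname{dist}_{\ell_1}(y^M,B)\ \ge\ \sum_iW_i(z_i)-\Phi(z).$$
The $W_i$ are bounded and $\Phi\ge0$, so the distance tends to zero. Dropping the distance term and using lower semicontinuity shows that every limit point is at least as good as $z$. The last claim follows by compactness. ∎

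## 6 Proofs of Main Theorems

### 6.1 Levelling Down Is Sufficient

We prove (c)⇒(b)⇒(a) in Theorem 3.1 for an arbitrary relaxation.

Assume (c), and suppose that an optimum has $y_j>\max\{b_j,s^+\}$. Let $m=\min y$. If $y_j>m$, then lowering $y_j$ to $\max\{m,b_j\}$ is a (D1) step that strictly increases profit. Hence $y_j=m>s^+$.

Put $t=m-s^+$. Since every $y_i\ge m$, concavity gives
$$\sum_i\bigl(V_i(y_i)-V_i(y_i-t)\bigr)\le\sum_i\bigl(V_i(m)-V_i(s^+)\bigr)<0.$$
So a (D2) step strictly increases profit, a contradiction. This proves (b).

If $\mathtt{Parity}$ does not harm group $j$, then $D_j$ is nonnegative at $0$, $b_j$ and $s^+$. By (b) and quasi-concavity, $D_j(y_j)\ge0$. This proves (a), in fact for each group separately.

### 6.2 Levelling Down Is Necessary

By Lemma 5.2, it remains to find a witness whenever (c) fails, and a strong witness when $\Phi$ is convex. The next three lemmas do so.

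**Lemma 6.1.** If a (D1) step increases a relaxation $\Phi$, then $\Phi$ has a witness. If $\Phi$ is convex, it has a strong witness.

*Proof.* Let the step take $z$ to $z'$ by lowering $z_j$ to $a$. Then $m=\min z\le a<z_j$, so $m$ is attained by a group other than $j$.

Apply Lemma 5.3 with $l_i=h_i=z_i$ and $W_i=0$ for $i\ne j$. For group $j$ take
$$[l_j,h_j]=[a,z_j],\qquad W_j(t)=-\eta t,\qquad 0<\eta<\Phi(z')-\Phi(z).$$
For large $M$ we have $b_j=a$, and $b_i=z_i$ for $i\neq j$. The sum of the curves has positive slope below $m$. Above $m$ its slope is at most $(k-1)M-kM<0$. Thus $s=m$, and (W1) holds.

The only point of $B$ with $y_j\le a$ is $z'$, and $z$ is strictly better. Lemma 5.3 gives (W2).

Now suppose that $\Phi$ is convex. Let $\psi(t)$ be its value at $z$ with coordinate $j$ replaced by $t$. By lower semicontinuity, some $a'\in(a,z_j)$ has $\psi(a')>\psi(z_j)$. By convexity, $\psi(t)\ge\psi(a')$ for all $t\le a'$. Change the data for group $j$ to
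$$[l_j,h_j]=[0,z_j],\qquad W_j(t)=\zeta\min\{t,a\}-\eta(t-a)_+,$$
where $0<\eta<\psi(a')-\psi(z_j)$ and $0<\zeta<\eta(a'-a)$.

For large $M$ we still have $b_j=a$ and $s=m$. Since $W_j(t)-W_j(z_j)\le\eta$ for all $t$, the point $z$ beats every point of $B$ with $y_j\le a'$. So for large $M$ every optimum has $y_j>a'$, and hence
$$V_j^M(y_j)\le\zeta-\eta(a'-a)<0.\qquad∎$$

**Lemma 6.2.** Let $\Phi$ be convex, and let $z'=z-t\mathbf 1$ be a (D2) step with $\Phi(z')>\Phi(z)$. Then there are linear admissible curves and a group $j$ with $b_j=s^+=0$ such that every optimum has $y_j>z_j'$. In particular, $\Phi$ has a strong witness.

*Proof.* Let $v$ minimize $\Phi(y)+N\|y-z'\|_2^2$ over the cube. For large $N$ the minimum exceeds $\Phi(z)$. Otherwise the minimizers would converge to $z'$, and lower semicontinuity would give $\Phi(z')\le\Phi(z)$.

Fix such an $N$. The vector $n=2N(z'-v)$ is a subgradient at $v$ of $\Phi$, extended by $+\infty$ outside the cube. Therefore
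$$\Phi(z)\ge\Phi(v)+\langle n,z-v\rangle=\Phi(v)+2N\|z'-v\|_2^2+t\sum_in_i.$$
It follows that $\sum_in_i<0$. Choose $j$ with $n_j<0$, so that $v_j>z'_j$.

The point $v$ maximizes $\langle n,y\rangle-\Phi(y)$. Increase $n_j$ by a small $\eta>0$, keeping $n_j$ and $\sum_in_i$ negative. Then $v$ beats every point with $y_j\le z'_j$ by at least $\eta(v_j-z'_j)$. A further small perturbation makes every $n_i$ nonzero and preserves these strict inequalities. The linear curves with slopes $n_i$ have the required properties. ∎

A nonconvex constraint need not have supporting hyperplanes, so it calls for a different argument. We show that any single weighted average of the groups' leads over the lowest group can be nearly preserved during a short descent. We then choose the weights adaptively to preserve all the leads at once. This use of a potential is borrowed from approachability theory (Blackwell, 1956; Hart and Mas-Colell, 2001).

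**Lemma 6.3.** A constraint $K$ with no witness is closed under (D2).

*Proof.* **Step 1: a short descent.** Let $v\in K$ satisfy $v_j=\min v$, and let $0<t\le v_j$. Let $n$ satisfy $n_i>0$ for $i\ne j$ and $\sum_in_i<0$. We claim that some $y\in K$ satisfies
$$(v_j-t)\mathbf 1\le y\le v,\qquad y_j=v_j-t,\qquad\langle n,y-v\rangle\ge0.\tag{3}$$

Apply Lemma 5.3 with $l_i=v_j-t$, $h_i=v_i$, and $W_i$ linear of slope $n_i$. For large $M$, the unique parity rate is $s=b_j=v_j-t$, and $b_i=v_i$ for $i\ne j$. So (W1) holds. If (3) had no solution, every maximizer over the box would have $y_j>v_j-t$. Then (W2) would hold for large $M$, contrary to hypothesis.

**Step 2: choosing the weights.** Let $z\in K$ with $z_j=\min z$, and let $0\le a<z_j$. We must show that $z-(z_j-a)\mathbf 1\in K$. Define
$$L=\{y\in K:\ y_j=\min y\ge a\},\qquad \delta_i(y)=(z_i-z_j)-(y_i-y_j).$$
The set $L$ is compact and contains $z$. For $\eta>0$, let $v$ minimize over $L$ the smooth function
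$$F(y)=\eta\log\sum_{i=1}^k e^{\delta_i(y)/\eta}+\eta y_j.$$

Suppose that $v_j>a$. Let $p$ be the probability vector proportional to $(e^{\delta_i(v)/\eta})_i$. Then $\partial_iF(v)=-p_i$ for $i\ne j$, and $\partial_jF(v)=1-p_j+\eta$. Set
$$n=-\nabla F(v)+\tfrac\eta2\mathbf e_j,$$
where $\mathbf e_j$ is the $j$th unit vector. We have $n_i=p_i>0$ for $i\ne j$, and $\sum_in_i=-\eta/2$.

For $0<t\le v_j-a$, Step 1 gives a point $y\in L$ satisfying (3). In particular,
$$\sum_{i\ne j}p_i(v_i-y_i)\le|n_j|\,t.$$
All terms on the left are nonnegative, so $\|y-v\|=O(t)$ as $t\to0$. Hence
$$F(y)-F(v)=-\langle n,y-v\rangle-\tfrac\eta2t+O(t^2)<0$$
for small $t$. This contradicts the choice of $v$, so $v_j=a$.

**Step 3: passing to the limit.** We have
$$\max_i\delta_i(v)\le F(v)\le F(z)\le\eta(\log k+1).$$
Letting $\eta\to0$ along a subsequence gives $y\in L$ with $y_j=a$ and $y\ge z-(z_j-a)\mathbf 1\ge a\mathbf 1$. By Lemma 6.1, $K$ is closed under (D1). Lowering the coordinates of $y$ one at a time therefore gives $z-(z_j-a)\mathbf 1\in K$. ∎

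This completes the proof of Theorem 3.1.

### 6.3 Reflection and Uniqueness

*Proof of Theorem 3.2.* Replace $\Phi(y)$ by $\Phi(\mathbf 1-y)$, and $V_j(t)$ by $V_j(1-t)-V_j(1)$. This preserves standard relaxations and admissible curves. It reflects all optimal rates and exchanges the two directions of levelling.

The implication (c)⇒(b) therefore follows from Section 6.1, for any relaxation. When $\Delta>0$, each $D_j$ is strictly increasing, so (b) implies (a).

If (c) fails, the reflected relaxation has a witness. Reflecting back gives curves with a unique parity rate $s$, and with $y_j<b_j\le s$ at every optimum. Realize them by Lemma 5.1, and take $\Delta=\rho-d$ with $0<d<\min\{c,\min_x\rho(x)\}$. Then $D_j(y_j)<D_j(b_j)\le D_j(s)$, so (a) fails. ∎

*Proof of Theorem 3.3.* A relaxation of the stated form permits levelling in both directions. Its optima therefore satisfy
$$\min\{b_j,s^-\}\le y_j\le\max\{b_j,s^+\},$$
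and quasi-concavity of $D_j$ gives (2).

Conversely, a standard relaxation that interpolates permits levelling in both directions, by Theorems 3.1 and 3.2.

For $k=2$, shifts in both directions show that $\Phi$ depends only on $y_1-y_2$. Step (D1) then gives the stated monotonicity.

For $k\ge3$, it suffices to prove $\Phi(y)\le\Phi(z)$ whenever $0<\operatorname{gap}(y)\le\operatorname{gap}(z)$. We transform $z$ into $y$ by levelling steps. First lower every coordinate above $\min z+\operatorname{gap}(y)$ to that value. Then shift, so that the minimum is $\min y$ and the maximum is $\max y$.

Designate a pair of *anchors* $(p,q)$: a coordinate at the minimum and a coordinate at the maximum. One step moves any other coordinate to any point of $[\min y,\max y]$. Thus a third coordinate can take over either anchor's role.

Any ordered pair $(p',q')$ of distinct coordinates can become the anchors:

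- If $p'\ne q$, hand over the lower role and then the upper role.
- If $q'\ne p$, use the opposite order.
- Otherwise take a third coordinate $r$ and use $(p,q)\to(r,q)\to(r,p)\to(q,p)$.

Choose $p'$ and $q'$ where $y$ attains its minimum and maximum. Then move every remaining coordinate to its value in $y$. ∎

## 7 A Lending Example

We use the parameters of the simulations in Liu et al. The proportions are $g_A=0.18$ and $g_B=0.82$. A default costs the bank four times what a repayment earns. Repayment adds 75 points to a score, and default removes 150. Thus $u=5\rho-4$ and $\Delta=225\rho-150$.

The score distributions are synthetic. All of group $B$ and one fifth of group $A$ have $\rho=0.9$. The rest of group $A$ has $\rho=0.3$. In terms of selection rates, $V_B$ has slope $0.41$. The curve $V_A$ has slope $0.09$ up to rate $0.2$, and slope $-0.45$ afterward.

| Rule | $y_A$ | $y_B$ | $\Delta\mu_A$ |
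|---|---|---|---|
| $\mathtt{MaxUtil}$ | $0.2$ | $1$ | $+10.5$ |
| $\mathtt{Parity}$ | $0.2$ | $0.2$ | $+10.5$ |
| $\operatorname{gap}\le\varepsilon$, for $\varepsilon\le0.8$ | $0.2$ | $0.2+\varepsilon$ | $+10.5$ |
| four-fifths rule | $0.8$ | $1$ | $-39$ |

Once $y_A$ reaches $0.2$, a further unit of lending to $B$ earns $0.41$. Under exact parity or a binding gap constraint, it forces bad loans to $A$ that cost $0.45$, so the bank stops. Under the four-fifths rule those loans cost only $0.8\times0.45=0.36$, so the bank continues until it has selected all of $B$. The ratio rule makes bad loans a cheaper way to comply.

## 8 Conclusion and Future Work

The form of a fairness tolerance can reverse its delayed impact. Among closed constraints and convex penalties, avoiding new active harm requires permitting levelling down, and avoiding new under-lending requires permitting levelling up. With three or more groups, only functions of the additive gap do both.

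We have not classified the safe nonconvex penalties, and Proposition 4.4 shows that the answer for them is different. Our analysis also assumes disjoint groups, group-dependent thresholds and no capacity limit. Dropping any of these couples the groups' profit curves, and we leave open which relaxations then remain safe.

## A Proofs of the Extensions

### A.1 Proof of Proposition 4.1

The unique most profitable vector in $[L,H]^k$ is obtained by clipping each $b_j$ to $[L,H]$. Up to a constant, its profit is $P(L)+Q(H)$, where
$$P(L)=\sum_jV_j(\max\{b_j,L\}),\qquad Q(H)=\sum_jV_j(\min\{b_j,H\}).$$
Both functions are concave. Optimizing under a gap constraint amounts to choosing the best subinterval of $[0,1]$ of the given length.

Let $[L',H']$ be an optimal interval of length $\varepsilon'$ that gives $y'$. Let $[L,H]$ be an optimal interval of length $\varepsilon$.

Suppose that $t=L-L'>0$. Replace the two intervals by $[L-t,H-t]$ and $[L'+t,H'+t]$. The lower endpoints are exchanged. The new upper endpoints lie in $[H',H]$ and have the same sum as before. By concavity of $Q$, the combined profit does not decrease, so both new intervals are optimal. The first of them contains $[L',H']$.

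The case $H'>H$ is symmetric. So some optimal interval of length $\varepsilon$ contains $[L',H']$. Clipping $b_j$ to it gives a value between $b_j$ and $y'_j$. ∎

### A.2 Proof of Theorem 4.2

By Lemma 5.1, the overshoot bound applies to all admissible curves. We first derive two approximate levelling steps for $z\in K$.

**(i)** *Coordinate $j$ may be replaced by any value in $[\min_{i\ne j}z_i+\omega,\ \max_{i\ne j}z_i-\omega]$ without leaving $K$.*

Apply Lemma 5.3 with $l_i=h_i=z_i$ and $W_i=0$ for $i\ne j$. For group $j$ take $[l_j,h_j]=[0,1]$ and $W_j(t)=-t$. Then $b_j=0$ and $s^+\le\min_{i\ne j}z_i$. A limit of optima is therefore a point of $K$ that agrees with $z$ outside coordinate $j$ and has $y_j\le\min_{i\ne j}z_i+\omega$. Reflection gives such a point with $y_j\ge\max_{i\ne j}z_i-\omega$. Convexity gives all values in between.

**(ii)** *If $t\ge0$ and $\min z-t\ge\omega$, then $z-t\mathbf 1\in K$.*

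Otherwise Lemma 6.2 gives an optimum with $y_j>\omega$ while $b_j=s^+=0$, a contradiction. The reflected statement holds for upward shifts.

If $\varepsilon\le8\omega$, every vector with gap at most $\varepsilon$ is within $4\omega$ of a constant vector, and we are done. So assume $\varepsilon>8\omega$. Choose $z\in K$ with minimum $m$ and maximum $m+\varepsilon$, and put $C=[m,m+\varepsilon]^k$.

Fix a nonconstant vertex of $C$. Use (i) to hand the anchors over to one of its low coordinates and one of its high coordinates, as in the proof of Theorem 3.3. Each handover moves that anchor's value inward by $\omega$, and each role is handed over at most twice. Then use (i) to set every other coordinate to $m+3\omega$ or $m+\varepsilon-3\omega$, as appropriate. The result lies in $K\cap C$ and is within $3\omega$ of the vertex.

The constant vertices belong to $K$. By convexity, every point of $C$ is within $3\omega$ of $K\cap C$.

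Finally, any $y$ with $\operatorname{gap}(y)\le\varepsilon$ lies in some cube $[m',m'+\varepsilon]^k\subseteq[0,1]^k$. Approximate $y+(m-m')\mathbf 1$ within $3\omega$ by a point of $K\cap C$. By (ii) or its reflection, that point stays in $K$ when shifted back by $(|m-m'|-\omega)_+$. The shifted point is within $4\omega$ of $y$. ∎

### A.3 Proof of Theorem 4.3

Let $E$ be the profile of rates in which group $j$ is rejected and everyone else is selected. Suppose that $\Phi(E)>0$.

Take $u=R(\rho-\frac12)$ and a small $\delta>0$. Give every group $i\ne j$ mass $\delta$ at a low score, with $\rho=\frac14$. Give it mass $1-\delta$ at a high score, with $\rho=(\frac12-\frac\delta4)/(1-\delta)$. Its mean success probability is then $\frac12$. Put all of group $j$ at $\rho=\frac12-\zeta/R$. If this group is selected with probability $r$, its pair of rates is $(r,r)$.

Let $P_r$ be the profile in which group $j$ has rates $(r,r)$ and the other groups are selected exactly at their high score. Those groups have false positive rate $1-3\delta/2$ and true positive rate $1-\delta/2$.

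As $\delta\to0$, tolerance gives $\Phi(P_1)\to0$, and lower semicontinuity gives $\liminf\Phi(P_0)\ge\Phi(E)$. We may therefore fix $\delta,\zeta>0$ with
$$\Phi(P_1)+\zeta<\Phi(P_0).\tag{4}$$

Up to an additive constant, the institution minimizes
$$g_j\zeta r+\Phi+\frac{R\delta}4\sum_{i\ne j}g_i\bigl(1-\tau_i(\text{high})+\tau_i(\text{low})\bigr).$$
The minimum is at most $\Phi(P_1)+\zeta$. If optima with $r=0$ existed for arbitrarily large $R$, their profiles would converge to $P_0$, and lower semicontinuity would contradict (4).

Fix a large $R$, so that every optimum has $r>0$. Take $\Delta=\rho-d$ with $\frac12-\zeta/R<d<\frac12$. Every optimum then actively harms group $j$.

Under exact equalized odds, every group has rates $(r,r)$. In a group $i\ne j$, the true and false positive rates differ by $\delta(\tau_i(\text{high})-\tau_i(\text{low}))$. So both scores are selected with probability $r$, and total utility is $-g_j\zeta r$. The institution selects nobody and harms no group. Hence $\Phi$ is not safe. ∎

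### A.4 Proof of Proposition 4.4

A constant optimum is an optimum for $\mathtt{Parity}$, so it satisfies (2). Let $y$ be a nonconstant optimum, with minimum $m$.

Slightly raising a coordinate does not increase $\Phi$, so $y_i\ge b_i$ for all $i$. Step (D1) does not increase $\Phi$ either, so $y_i=b_i$ whenever $y_i>m$. By quasi-concavity, it remains to show that $m\le s^+$.

We may assume $m>0$. Let $\sigma_i$ be the left derivative of $V_i$ at $m$. Lowering all minimal coordinates together cannot improve (1), so
$$\sum_{i:\,y_i=m}\sigma_i\ge-1.$$
Comparing $y$ with $m\mathbf 1$ and using concavity gives
$$\sum_{i:\,y_i>m}\sigma_i(y_i-m)\ge2-m\ge1.$$
In this sum each $\sigma_i$ is positive and each $y_i-m$ is at most $1$. Hence $\sum_{i:\,y_i>m}\sigma_i\ge1$. Adding the two bounds gives $\sum_i\sigma_i\ge0$, and therefore $m\le s^+$. ∎
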